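# On Decentralized Policies for the $k$-Server Problem with Markov Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic $k$-server problem when the requests follow a known irreducible Markov chain on a metric space with $N$ points and aspect ratio $\Delta$. A policy is called decentralized if it gives each server a fixed territory. For IID requests, Cogill and Lall showed that such a policy can come within a factor of two of the optimal centralized average cost.

We show that for every such chain, every metric and every $k$, some decentralized policy is within a factor $O(\log^{14}(N\Delta))$ of optimal. It uses no additional servers and can be computed in randomized polynomial time. No reversibility or mixing assumption is needed. A factor $\Omega(\log N)$ is unavoidable, even for two servers on an unweighted graph. We also prove a bound of $10.5\Delta$, whose dependence on $\Delta$ is tight up to a constant. In particular, for Markov paging, a well-chosen direct-mapped cache is within a factor $10.5$ of the best online policy for a fully associative cache of the same size.

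## 1 Introduction

A simple way to run a team of vehicles is to give each one a territory. The vehicles then exchange no messages and keep no record of past tasks. It is natural to expect this arrangement to fail when demand is correlated in time. A burst of tasks may keep one vehicle traveling while the others stand idle. In this paper we ask how large the loss must be when the territories are chosen with the correlations in mind.

We work in the $k$-server model, where each request is visited by one of $k$ servers and the cost is the distance traveled. For arbitrary request sequences, the best deterministic competitive ratio is now known to be $k$ [9]. A randomized ratio of $O(\log N\log^2k)$ can be achieved in polynomial time [8]. These algorithms are centralized and depend on the request history.

For IID requests, Cogill and Lall [11] proved that the territories of an optimal $k$-median solution cost at most twice as much as an optimal state-feedback policy. Christou [7] compared $k$-median policies with the offline optimum. Dehghani et al. [12] treated independent requests with time-varying distributions. All of these results rely on independence.

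Markov requests have mostly been studied for paging, which is the case of a uniform metric. Karlin, Phillips and Raghavan [15] gave a constant-factor approximation of the optimal online policy, and the factor was later reduced to $4$ [16] and to $2$ [18]. Their policies inspect the contents of the cache. A fixed partition is instead a direct-mapped cache. For an arbitrary given sequence, the best direct mapping is NP-hard to approximate within any constant [19]. Coester and Tudose [10] compute nearly optimal centralized policies for Markov requests on general metrics, in time exponential in $k$. We know of no earlier guarantee for fixed partitions under general Markov requests.

We prove three results for a known irreducible chain. In each, the benchmark is the optimal centralized online policy with the same number of servers.

- On every finite metric, some fixed partition is within a factor $O(\log^{14}(N\Delta))$ (Theorem 1).
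- On some unweighted graphs, with $k=2$, every fixed partition loses a factor $\Omega(\log N)$ (Theorem 7).
- Some fixed partition is always within a factor $10.5\Delta$, which is a constant for paging (Theorem 9).

Thus, for polynomially bounded aspect ratio, the worst-case price of decentralization lies between $\log N$ and a fixed power of $\log N$, however slowly the chain mixes.

The closest earlier construction is the memoryless assignment of workers to tasks by Berger et al. [5]. There the full set of current tasks is given, and a change of one task may reassign polylogarithmically many workers. We share their idea of composing stages that do not amplify a change. Here, however, only one request is visible, and the allocation it suggests may fluctuate far faster than an optimal server moves. We credit the other tools where they are used.

## 2 Problem formulation

Let $\mathcal S$ be a set of $N>k$ points with a metric $d$. We scale $d$ so that the smallest nonzero distance is $1$, and call the largest distance $\Delta$. The requests $z(0),z(1),\ldots$ form an irreducible Markov chain on $\mathcal S$, with transition matrix $P$ and stationary distribution $p$.

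The state at time $t$ is $x(t)=(z(t),x_1(t),\ldots,x_k(t))$, where $x_i(t)$ is the position of server $i$. Servers may share a point. A state-feedback policy $\mu$ selects the server $i=\mu(x(t))$, which moves to $z(t)$ at cost $d(x_i(t),z(t))$. We write $J(\mu,x(0))$ for the long-run expected cost per period.

This is a finite Markov decision process. Hence some state-feedback policy $\mu_*$ is optimal from every initial state, even among randomized and history-dependent policies [20, Ch. 9].

Following [11], we call a policy *decentralized* if it has the form $\mu_d(x)=f(z)$ for a map $f:\mathcal S\to\{1,\ldots,k\}$. The territory of server $i$ is $f^{-1}(i)$. The cost of such a policy does not depend on the initial state, and we denote it by $J(f)$. We put $J_*=\min_{x(0)}J(\mu_*,x(0))$, so an upper bound relative to $J_*$ holds from every initial state.

## 3 Main result

In this section we construct a decentralized policy, bound its cost, and then show that a logarithmic loss is necessary.

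The plan is as follows. A linear program attaches a vector $w^s$, describing a fractional allocation of servers, to each request $s$. We build a random map from such vectors to positions of the $k$ numbered servers. This map has small average sensitivity, and *the same server stands at $s$ for every vector close to $w^s$*. That server is $f(s)$. To bound the cost, we apply the map to a slowly moving approximation of $w^{z(t)}$.

### 3.1 The policy

**Step 1: choose a tree.** By [14], one can sample in polynomial time a rooted tree with leaf set $\mathcal S$, depth $O(1+\log\Delta)$, and labels $\ell_v$ that do not increase away from the root. For distinct leaves $s,s'$ with lowest common ancestor $s\wedge s'$, it satisfies
$$\ell_{s\wedge s'}\ge d(s,s'),\qquad E\,\ell_{s\wedge s'}=O(\log N)\,d(s,s').$$
Let $N_v$ be the number of leaves below $v$. Replace the branching at $v$ by a binary prefix code in which child $a$ has depth at most $\lceil\log_2(N_v/N_a)\rceil$. Give the new nodes the label $\ell_v$, and suppress nodes with one child. The result is a binary tree with the same properties and depth $H=O(\log(N\Delta))$.

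We write $\bar a$ for the parent of $a$, and set
$$D=1+\lceil\log_2k\rceil,\quad T=HD,\quad \varepsilon=\frac1{6H},\quad \Theta=\frac{\varepsilon}{4H},\quad \sigma=\frac1{6T^2},\quad \delta=\sigma\Theta,\quad \eta=\frac1{12N}.$$

**Step 2: solve a linear program.** For $g:\mathcal S\to\mathbb R$, define
$$\|g\|_P=\sum_{s'}\Big|\,p(s')g(s')-\sum_sp(s)g(s)P(s,s')\Big|.$$
This seminorm vanishes on constants. The program has a variable $y_{v,j}(s)$ for each node $v$, each $j\in\{1,\ldots,k\}$ and each $s\in\mathcal S$. It represents the probability that fewer than $j$ servers lie below $v$ after a request at $s$. Put $y_{v,j}=1$ for $j>k$. We minimize
$$L=\sum_{a\ne\text{root}}\ell_{\bar a}\sum_{j=1}^k\|y_{a,j}\|_P$$
subject to $0\le y_{v,1}(s)\le\dots\le y_{v,k}(s)\le1$, to $y_{s,1}(s)=0$, and to
$$\sum_{l\le i+j}y_{v,l}(s)\le\sum_{l\le i}y_{a,l}(s)+\sum_{l\le j}y_{b,l}(s)\qquad(0\le i,j\le k)\tag{1}$$
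whenever $v$ has children $a,b$. Constraints of the form (1) come from the anti-server polytope of [6].

Given an optimal solution, let $w^s$ have coordinates $w^s_{v,j}=y_{v,j}(s)+\eta$.

**Step 3: decide how many servers each subtree receives.** For a positive vector $w$ and a number $c$, let
$$M_v(w,c)=\sum_{j=1}^k\big(1-e^cw_{v,j}\big)^+.$$
Let $\lambda(x)=\max\{\varepsilon,1+x\}$ for $x\le0$, and $\lambda(x)=(1-x)^+$ for $x\ge0$. For each internal node $v$, draw $V_v$ uniformly from $(-\frac12,\frac12)$ and define
$$F_v(m,\alpha,\beta)=\Big\lfloor\frac{m+\alpha-\beta+1}2+\lambda(\alpha+\beta-m)\,V_v\Big\rfloor .$$
This divides $m$ servers between two fractional claims $\alpha$ and $\beta$. It is a smoothed form of pivotal sampling [13], and plays the role of the rounding on trees in [3].

Let $c_v=6\varepsilon\cdot\operatorname{depth}(v)\le1$. For each non-root node $a$, draw $\rho_a$ uniformly from $[c_{\bar a}+2\varepsilon,\ c_{\bar a}+3\varepsilon]$. All draws are independent.

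For $\theta\in[0,\Theta]$, define integers $n_v^\theta(w)$ from the root down. The root receives $k$. If $v$ has children $a,b$, then
$$\begin{aligned}
n_a^\theta&=F_v\big(n_v^\theta,\ M_a(w,\rho_a+\theta),\ M_b(w,\rho_b-\theta)\big),\\
n_b^\theta&=n_v^\theta-F_v\big(n_v^\theta,\ M_a(w,\rho_a-\theta),\ M_b(w,\rho_b+\theta)\big).
\end{aligned}\tag{2}$$
A larger $\theta$ treats each child more pessimistically. Let $\xi_{v,j}(w)$ be the fraction of $\theta\in[0,\Theta]$ for which $n_v^\theta(w)\ge j$.

**Step 4: decide which server answers each request.** At each internal node $v$, place a network on $2k$ wires that merges two sorted lists of length $k$. Batcher's network [4] does this with $D$ layers of disjoint comparators. Each comparator puts the larger of its inputs on its *upper* wire and the smaller on its *lower* wire.

The inputs are named $(a,j)$ and $(b,j)$, where $a,b$ are the children of $v$. They carry the values $\xi_{a,j}(w)$ and $\xi_{b,j}(w)$. Outputs are numbered from largest to smallest. For $j\le k$, output $j$ is attached to input $(v,j)$ of the parent's network, where the value is reset to $\xi_{v,j}(w)$.

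At a node of depth $h$, give the layers the *ranks* $hD+D,\ldots,hD+1$, from input to output. For each rank $r\le T$, draw an independent threshold $\tau_r$ uniformly from the middle third of $[(r-1)/T,\ r/T]$.

To define $f(s)$, evaluate the networks at $w^s$ and place a token on input $(s,1)$. The token follows its wire toward the root, with one exception. If it enters a comparator of rank $r$ on the lower wire, and the upper input is less than $\tau_r$, it moves to the upper wire. Let $f(s)$ be the number of the root output that it reaches. If it ever leaves a network through an output numbered above $k$, put $f(s)=1$. Sorting networks are used to hand out names in a similar way in distributed renaming [1].

The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every finite metric, every irreducible request chain and every $k<N$, the map $f$ constructed above satisfies*
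$$J(f)\le C\log^{14}(N\Delta)\,J_*$$
*with probability at least $1/2$.*

We have not optimized the exponent. The proof rests on five lemmas.

### 3.2 A lower bound on the optimal cost

For disjoint $A,B\subseteq\mathcal S$, consider the subsequence of requests lying in $A\cup B$. Let $\operatorname{alt}(A,B)$ be the long-run number of times per period that this subsequence passes from one set to the other.

Start $\mu_*$ from a state attaining $J_*$. The Cesàro limit of the state distribution is stationary, and its expected one-period cost is $J_*$. We call the process started from this limit the *stationary optimal system*.

**Lemma 2.**

(a) *If $g\ge c+\gamma$ on $A$ and $g\le c$ on $B$, where $\gamma>0$, then $\operatorname{alt}(A,B)\le\|g\|_P/\gamma$.*

(b) *In the stationary optimal system, let $I(t)$ be a fixed $\{0,1\}$-valued function of the server positions just after $z(t)$ is served. Then $g(s)=E[I(t)\mid z(t)=s]$ satisfies $\|g\|_P\le\Pr(I(t+1)\ne I(t))$.*

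*Proof.* (a) This is a standard capacity argument. We may assume that both sets are nonempty. Let $h(s)$ be the probability of reaching $A$ before $B$ from $s$, so $h=1$ on $A$ and $h=0$ on $B$. Put $\nu(s)=p(s)\big(h(s)-(Ph)(s)\big)$.

The function $\nu$ vanishes outside $A\cup B$. On $A$ it is nonnegative, and its sum is the rate of passages from $A$ to $B$, which is $\operatorname{alt}(A,B)/2$. On $B$ it is nonpositive, with the opposite sum. Therefore
$$\frac\gamma2\operatorname{alt}(A,B)\le\sum_sg(s)\nu(s)=\sum_{s'}\big(h(s')-\tfrac12\big)\Big(p(s')g(s')-\sum_sp(s)g(s)P(s,s')\Big)\le\frac{\|g\|_P}2 .$$

(b) Given $z(t)$, the next request is independent of $I(t)$. Hence the term indexed by $s'$ in $\|g\|_P$ equals $\big|E[(I(t+1)-I(t))\,\mathbf 1\{z(t+1)=s'\}]\big|$. Now sum over $s'$. ∎

**Lemma 3.** *Averaged over the tree, the optimal value of the program satisfies $E\,L=O(H\log N)\,J_*$.*

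*Proof.* Let $k_v$ be the number of servers below $v$ just after a request is served in the stationary optimal system. Put $y_{v,j}(s)=\Pr(k_v<j\mid z=s)$. Then $\sum_{l\le i}y_{v,l}(s)=E[(i-k_v)^+\mid z=s]$. Constraint (1) follows from $k_v=k_a+k_b$, and the other constraints are immediate.

A move from $s$ to $s'$ changes at most $2H$ of the indicators $\mathbf 1\{k_a<j\}$. Each of them has weight $\ell_{\bar a}\le\ell_{s\wedge s'}$. Apply Lemma 2(b) and average over the tree. ∎

### 3.3 Server counts

An integer random variable $m$ *covers* a real number $x$ if $\Pr(m<j)\le(j-x)^+$ for every integer $j$. Equivalently, $m$ stochastically dominates the variable with mean $x$ and values in $\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$. In the next lemma we drop the index $v$.

**Lemma 4.**

(a) *$F$ is nondecreasing in $m$ and $\alpha$, and nonincreasing in $\beta$. Also, $m-F$ is nondecreasing in $m$.*

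*Suppose further that $m$ is independent of $V$ and covers $\alpha+\beta$.*

(b) *$F(m,\alpha,\beta)$ covers $\lfloor\alpha\rfloor$. It covers $\alpha$ if the fractional part of $\alpha$ is at least $\varepsilon$. The same statements hold for $m-F(m,\alpha,\beta)$ and $\beta$.*

(c) *For all $\alpha',\beta'$,*
$$E\,|F(m,\alpha,\beta)-F(m,\alpha',\beta')|\le\frac4\varepsilon\big(|\alpha-\alpha'|+|\beta-\beta'|\big).$$

*Proof.* Let $A$ be the argument of the floor.

(a) The function $\lambda$ is $1$-Lipschitz and $|V|<\frac12$. So the slopes of $A$ in $m$, in $\alpha$ and in $-\beta$ all lie in $[0,1]$.

(b) Since $m>\alpha+\beta-1$, we have $\lambda>0$. Hence $m-F(m,\alpha,\beta)$ almost surely equals $F(m,\beta,\alpha)$ computed with $-V$, and it suffices to treat $F$. By integer shifts, assume $\alpha,\beta\in[0,1)$. By (a), assume that $m$ has mean $\alpha+\beta$ and takes two consecutive values.

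If $m=0$, then $A\in[\alpha,1-\beta]$. If $m\ge1$, then $A>0$. So $F\ge0$ always. Now let $\alpha\ge\varepsilon$.

- Suppose $\alpha+\beta<1$. With probability $\alpha+\beta$ we have $m=1$, and then $A$ is uniform on $[1-\beta,1+\alpha]$. Thus $\Pr(F\ge1)=\alpha$.
- Suppose $\alpha+\beta\ge1$. With probability $2-\alpha-\beta$ we have $m=1$, and then $A$ is uniform on $[\alpha,2-\beta]$. Otherwise $m=2$, and $A\ge\min\{2-\beta,\ (3+\alpha-\beta-\varepsilon)/2\}\ge1$. Thus $\Pr(F=0)=1-\alpha$.

(c) The two arguments of the floor differ by at most $\kappa=|\alpha-\alpha'|+|\beta-\beta'|$. Given $m$, the variable $A$ is uniform on an interval of length $\lambda\le1$. So the expected number of integers within $\kappa$ of $A$ is at most $2\kappa/\lambda$.

If $m\ge\alpha+\beta$, then $\lambda\ge\varepsilon$. The only other possible value is $m=\lfloor\alpha+\beta\rfloor$, and its probability is at most the corresponding $\lambda$. Hence $E[1/\lambda]\le1/\varepsilon+1\le2/\varepsilon$. ∎

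Call two positive vectors *close* if all their coordinate ratios lie in $[e^{-\delta},e^\delta]$. Call $w$ *admissible* if it is close to some $w^s$. Write
$$\|w\|_\ell=\sum_{a\ne\text{root}}\ell_{\bar a}\sum_{j=1}^k|w_{a,j}|.$$
Only finitely many admissible vectors will be used, so we disregard events of probability zero.

**Lemma 5.** *Fix the tree, and let $w,w'$ be admissible.*

(a) *Each list $\xi_{v,1}(w),\ldots,\xi_{v,k}(w)$ is nonincreasing. Output $j$ of the network at $v$ has value at most $\xi_{v,j}(w)$ if $j\le k$, and value $0$ if $j>k$.*

(b) *If $w$ and $w'$ are close, then $\|\xi(w)-\xi(w')\|_\infty\le\sigma$.*

(c) *The event $\mathcal G$ that $\xi_{s,1}(w^s)=1$ for all $s$ has probability at least $3/4$.*

(d) *$E\,\|\xi(w)-\xi(w')\|_\ell=O(H^2)\,\|w-w'\|_\ell$.*

*Proof.* We begin with two properties of $M$.

First, for $c\ge0$ we have $M_a(w^s,c)+M_b(w^s,c)\le M_v(w^s,c)$. To see this, apply (1) with $i$ and $j$ equal to the numbers of positive terms in $M_a$ and $M_b$. Indices $l>k$ contribute only negative terms. It follows that for admissible $w$,
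$$M_a(w,c+2\delta)+M_b(w,c+2\delta)\le M_v(w,c).\tag{3}$$

Second, for an integer $n$,
$$n\le M_a(w,c)<n+\varepsilon\quad\Longrightarrow\quad M_a(w,c+2\varepsilon)\le n.\tag{4}$$
This is clear if at most $n$ terms are positive at $c+2\varepsilon$. Otherwise the sum of $e^cw_{a,j}$ over those terms is at least $1-\varepsilon\ge\frac12$. Raising $c$ by $2\varepsilon$ then lowers $M_a$ by at least $(e^{2\varepsilon}-1)/2\ge\varepsilon$.

We now claim that, for each $\theta$,
$$n_v^\theta(w)\text{ covers }M_v(w,c_v).\tag{5}$$
This holds at the root. Assume it for $v$ and condition on $\rho_a,\rho_b$. The variable $n_v^\theta$ is independent of $\rho_a$, $\rho_b$ and $V_v$. All four exponents in (2) lie in $[c_v+\varepsilon,\ c_v+4\varepsilon]$, and $\varepsilon\ge2\delta$. By (3), the hypothesis of Lemma 4(b) holds in both lines of (2). That lemma and (4) give (5) for both children, since $c_a=c_b=c_v+6\varepsilon$.

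(a) By Lemma 4(a) and induction, $n_v^\theta$ is nonincreasing in $\theta$, and $n_a^\theta+n_b^\theta\le n_v^\theta$. By (5) all counts are nonnegative, so all are at most $k$. The lists are nonincreasing by definition. If $j$ inputs at $v$ exceed some $\varphi\in[0,1)$, then $n_v^{\varphi\Theta}\ge j$. This forces $j\le k$ and $\xi_{v,j}\ge\varphi$, which proves the claim about the outputs.

(b) For close vectors, $M_v(w',c+\delta)\le M_v(w,c)\le M_v(w',c-\delta)$. Lemma 4(a) and induction give $n_v^{\theta+\delta}(w')\le n_v^\theta(w)$. The same holds with $w$ and $w'$ exchanged. So the fractions differ by at most $\delta/\Theta=\sigma$.

(c) We have $M_s(w^s,c_s)\ge1-e\eta$. By (5), $\Pr(n_s^\Theta(w^s)<1)\le e\eta$. A union bound finishes the proof, since $Ne\eta<1/4$.

(d) Fix $\theta$ and put $R_v=E|n_v^\theta(w)-n_v^\theta(w')|$. At a node $v$, let $m=n_v^\theta(w)$ and $m'=n_v^\theta(w')$. We pass from $w$ to $w'$ in (2) in two stages.

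First change the arguments $M_a,M_b$, keeping $m$. All exponents are at most $1$. By Lemma 4(c), this contributes at most
$$B_v=\frac{8e}\varepsilon\sum_j\big(|w_{a,j}-w'_{a,j}|+|w_{b,j}-w'_{b,j}|\big)$$
to $R_a+R_b$.

Next change $m$ to $m'$. Condition on $m$, $m'$ and $V_v$, and define
$$Q(c,c')=\big|F_v\big(m,M_a(w',c),M_b(w',c')\big)-F_v\big(m',M_a(w',c),M_b(w',c')\big)\big|.$$
By Lemma 4(a), $0\le Q\le|m-m'|$, and the two children change by a total of
$$Q(\rho_a+\theta,\rho_b-\theta)+|m-m'|-Q(\rho_a-\theta,\rho_b+\theta).$$
The laws of the two pairs of arguments are within total variation distance $4\theta/\varepsilon\le1/H$. So this expression has mean at most $(1+1/H)|m-m'|$. Altogether,
$$R_a+R_b\le(1+1/H)R_v+B_v.$$

Let $W_h$ be the sum of $\ell_{\bar a}R_a$ over nodes of depth $h$, with $W_0=0$. Since labels do not increase downward,
$$W_{h+1}\le(1+1/H)W_h+\sum_{v\text{ internal, of depth }h}\ell_vB_v.$$
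Thus every $W_h$ is at most $(8e^2/\varepsilon)\|w-w'\|_\ell$. Sum over the $H$ depths. Finally, $\sum_j|\xi_{a,j}(w)-\xi_{a,j}(w')|$ is at most the average over $\theta$ of $|n_a^\theta(w)-n_a^\theta(w')|$. ∎

### 3.4 Server identities

We next associate a position $G_i(w)\in\mathcal S$ with each server $i$ and each admissible $w$. Evaluate the networks at $w$. At a comparator of rank $r$ whose upper input has value $q$, link each output back to an input as follows.

- If $q\ge\tau_r+\sigma$, the comparator is *straight*: each output is linked to the input on its own wire.
- If $q<\tau_r-\sigma$, it is *crossed*: each output is linked to the input on the other wire.
- Otherwise it is *joined*: both outputs are linked to the lower input.

Start at root output $i$ and follow wires and links backward until an input $(s,j)$ belonging to a leaf $s$ is reached. Put $G_i(w)=s$.

The joined state is what makes the assignment stable. When the route of a token is in doubt, the servers on both possible routes are sent to its leaf.

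**Lemma 6.**

(a) *On the event $\mathcal G$, if $w$ is close to $w^s$, then $G_{f(s)}(w)=s$.*

(b) *For a fixed tree and admissible $w,w'$,*
$$E\sum_{i=1}^kd\big(G_i(w),G_i(w')\big)=O(TDH^2)\,\|w-w'\|_\ell .$$

*Proof.* (a) Consider the token of $s$ in the networks evaluated at $w^s$. We claim that it enters each layer of rank $r$ on a wire of value at least $r/T$.

Its initial value is $1$. If it leaves a comparator on the upper wire, its value has not decreased. If it stays on the lower wire, both inputs were at least $\tau_r$. So it leaves the layer with value at least $\tau_r>(r-1)/T$. By Lemma 5(a), it therefore leaves each network through one of the first $k$ outputs, and the reset does not lower its value. This proves the claim, and shows that the token reaches root output $f(s)$.

Comparators do not increase distances in the maximum norm. By Lemma 5(b), all wire values at $w$ are within $\sigma$ of those at $w^s$. Consider a comparator on the token's route, with upper input $q$ at $w^s$.

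- If the token enters on the upper wire, then $q\ge r/T\ge\tau_r+2\sigma$. At $w$ the comparator is straight.
- If it stays on the lower wire, then $q\ge\tau_r$. At $w$ the comparator is straight or joined.
- If it moves up, then $q<\tau_r$. At $w$ the comparator is crossed or joined.

In each case, the link at $w$ reverses the token's step. So the backward path from output $f(s)$ ends at $s$.

(b) Condition on the random choices of Step 3. This fixes all wire values, and only the thresholds remain random.

A comparator is joined with probability at most $2\sigma\cdot3T=1/T$. Each of its inputs is linked to at most two outputs when it is joined, and to exactly one otherwise. Consider the number of backward paths at $w$ that use a given wire on the output side of a layer of rank $r$. It depends only on $\tau_1,\ldots,\tau_{r-1}$. By induction, its mean is at most $(1+1/T)^{r-1}\le e$.

The paths of server $i$ at $w$ and $w'$ agree until they meet a comparator whose two states differ. If that comparator belongs to $v$, both paths end below $v$, at distance at most $\ell_v$ from each other.

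Let such a comparator have rank $r$, and upper inputs $q$ at $w$ and $q'$ at $w'$. The event that its states differ depends only on $\tau_r$, and has probability at most $6T|q-q'|$. So its expected contribution is at most $12eT\ell_v|q-q'|$.

Comparators also do not increase $\ell_1$ distances. Hence the sum of $|q-q'|$ over a layer is at most the $\ell_1$ distance between the two input vectors of that network. Summing over layers and nodes gives the bound $12eTD\,\|\xi(w)-\xi(w')\|_\ell$. Now apply Lemma 5(d). ∎

**Proof of Theorem 1.** Fix the tree. We define a slowly moving vector $w(t)$ that stays close to $w^{z(t)}$. It is used only in the analysis.

Let $\gamma_i=\eta e^{i\delta}$ and $K=\lceil\delta^{-1}\ln(2/\eta)\rceil$. Each coordinate of $w(t)$ sits at one of the levels $\gamma_0,\ldots,\gamma_K$, starting at $\gamma_0$. Consider coordinate $(v,j)$ when $s$ is requested. It moves from $\gamma_i$ up to $\gamma_{i+1}$ if $w^s_{v,j}\ge\gamma_{i+1}$, and down to $\gamma_{i-1}$ if $w^s_{v,j}\le\gamma_{i-1}$. This is repeated until neither rule applies. The resulting vector is close to $w^s$.

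This coordinate crosses $[\gamma_i,\gamma_{i+1}]$ upward only at requests in $\{s:w^s_{v,j}\ge\gamma_{i+1}\}$. It crosses downward only at requests in $\{s:w^s_{v,j}\le\gamma_i\}$. By Lemma 2(a), its average movement within this interval is at most $\|y_{v,j}\|_P$ per period. There are $K$ intervals, so
$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}E\,\|w(t'+1)-w(t')\|_\ell\le KL.$$

Let a fictitious server $i$ follow the path $G_i(w(t))$. On $\mathcal G$, Lemma 6(a) shows that it stands at $z(t)$ whenever $f(z(t))=i$. By the triangle inequality, the real server $i$ travels no farther than the fictitious one, apart from an initial distance of at most $\Delta$.

The process $w(t)$ is independent of the random choices in Steps 3 and 4. Lemma 6(b) and Fatou's lemma therefore give
$$E\big[J(f)\,\mathbf 1_{\mathcal G}\big]=O(TDH^2K)\,L.$$
Here $K=O(H^2T^2\log N)$ and $T=HD$. Averaging over the tree with Lemma 3,
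$$E\big[J(f)\,\mathbf 1_{\mathcal G}\big]=O(H^8D^4\log^2N)\,J_*=O\big(\log^{14}(N\Delta)\big)\,J_* .$$
The variable $J(f)\mathbf 1_{\mathcal G}$ exceeds four times its mean with probability at most $1/4$. The event $\mathcal G$ fails with probability at most $1/4$. The theorem follows. ∎

### 3.5 A logarithmic loss is necessary

The factor of two for IID requests has no constant analogue, even for reversible chains.

**Theorem 7.** *For every sufficiently large $m$, there are an unweighted graph with $N=2^m$ vertices and diameter $\Delta\in[m/10,\ m]$, and a symmetric irreducible request chain on its vertices, with the following property. For $k=2$, every decentralized policy satisfies*
$$J(f)\ge\frac{\Delta-1}{16}\,J(\mu_*,x(0))\qquad\text{for all }x(0).$$

*Proof.* We use a random Cayley graph, as in [2]. Let $\mathcal S=\mathbb F_2^m$ and draw $g_1,\ldots,g_{8m}$ independently and uniformly. By Hoeffding's inequality, a given nontrivial character has average above $1/2$ on this list with probability at most $e^{-m}$. Since $2^me^{-m}<1$, we may fix a list for which all these averages are at most $1/2$.

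Join each $s$ to every $s+g_i$. The $g_i$ span $\mathcal S$, so $\Delta\le m$. A ball of radius $m/10$ has at most $(80e)^{m/10}<2^m$ points, so $\Delta\ge m/10$. Choose $\omega$ with $d(0,\omega)=\Delta$.

From $s$, the chain moves to $s+\omega$ with probability $1-1/N$. Otherwise it moves to $s+g$, where $g$ is drawn uniformly from the list. This chain is symmetric and irreducible.

Two fictitious servers can always occupy $\{z(t),z(t)+\omega\}$, paying at most $2$ at each step of the second kind. Real servers can follow them, moving only when needed. Hence $J(\mu_*,x(0))\le2/N$.

Now write a decentralized policy as $f:\mathcal S\to\{-1,1\}$. If $f(s)=f(s+\omega)$ for some $s$, then the transition from $s$ to $s+\omega$ alone gives $J(f)\ge\Delta/(2N)$.

Otherwise $f(s+\omega)=-f(s)$ for all $s$, so $f$ has mean zero. Its Fourier expansion gives $E[f(s)f(s+g)]\le1/2$. Thus $f(s+g)=f(s+\omega)\ne f(s)$ for at least a quarter of the pairs $(s,g)$. For each such pair, the consecutive requests $s+\omega,\ s,\ s+g$ move one server from $s+\omega$ to $s+g$, a distance of at least $\Delta-1$. Therefore $J(f)\ge(\Delta-1)/(8N)$. ∎

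## 4 Computing decentralized policies

The Markov decision process has $N^{k+1}$ states, but the construction never enumerates them.

**Corollary 8.** *Suppose that $d$ and $P$ are rational. For any $R\ge1$, a policy satisfying the bound of Theorem 1 can be found with probability at least $1-0.6^R$, in time polynomial in $R$ and the input length.*

*Proof.* The distribution $p$ solves a linear system, and the program in Step 2 has polynomial size.

Comparators commute with thresholding. So each test against $\tau_r$ in Step 4 can be made by running the network on the bits $\mathbf 1\{\xi_{a,j}\ge\tau_r\}$. Almost surely, these bits equal $\mathbf 1\{n_a^{\tau_r\Theta}\ge j\}$. Hence $f$ requires only $NT$ runs of the recursion (2).

By the proof of Lemma 4(c), the argument of each floor in these runs lies within $\kappa$ of an integer with probability at most $4\kappa/\varepsilon$. Inverse-polynomial accuracy in the samples and the arithmetic therefore reproduces $f$ with probability at least $0.9$. One trial thus succeeds with probability at least $0.4$.

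Finally, $J(f)$ can be evaluated exactly. For each server, the pair consisting of the request and that server's position is a Markov chain with at most $N^2$ states. We make $R$ trials and keep the cheapest policy. ∎

Once $f$ has been computed, dispatching a request takes one table lookup.

## 5 Extensions

We first remove the dependence on $N$ for metrics of bounded aspect ratio. We then allow a more general request process.

### 5.1 Bounded aspect ratio and paging

**Theorem 9.** *For every finite metric, every irreducible request chain on its points and every $k<N$, there is a decentralized policy with*
$$J(f)\le10.5\,\Delta\,J_* .$$
*For rational data, it can be computed in deterministic polynomial time.*

By Theorem 7, the linear dependence on $\Delta$ cannot be improved. For $\Delta=1$, the points are pages, the servers are cache slots, and $f$ is a direct mapping.

*Proof.* Choose functions $y_u:\mathcal S\to[0,1]$, one for each point $u$, to minimize $\sum_u\|y_u\|_P$ subject to
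$$y_u(u)=0,\qquad\sum_u\big(1-y_u(s)\big)\le k\quad\text{for all }s.\tag{6}$$
Write $r_u=\|y_u\|_P$. One feasible choice of $y_u(s)$ is the probability that $u$ is unoccupied after a request at $s$ in the stationary optimal system. A nonzero move costs at least $1$ and changes the occupancy of at most two points. So Lemma 2(b) gives $\sum_ur_u\le2J_*$.

*From an ordering to a policy.* As in smallest-last graph coloring [17], we remove the points one at a time and assign them in reverse order. For $u$ in the current set $U$, let $b_u(U)$ be the $(k+1)$st smallest of the values $y_u(s)$, $s\in U$. Put $b_u(U)=1$ if $|U|\le k$. This number can only grow as $U$ shrinks. We remove $u$ only when $b_u(U)>0$, and we call $r_u/b_u(U)$ its *price*.

Suppose $u$ was removed from $U$. At most $k-1$ other points $s\in U$ have $y_u(s)<b_u(U)$. When $u$ is assigned, give it a server used by none of them. Let $A_u$ be the set of other points of $U$ that share this server. Then $y_u\ge b_u(U)$ on $A_u$. By Lemma 2(a), $\operatorname{alt}(A_u,\{u\})$ is at most the price of $u$.

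Every nonzero move of the resulting policy is an alternation between some $u$ and $A_u$. So $J(f)$ is at most $\Delta$ times the sum of the prices. It remains to find an order whose prices sum to at most $\frac{21}4\sum_ur_u$.

*The ordering.* Draw an arc $u\to s$ whenever $y_u(s)<1/3$, including loops. Let $\operatorname{out}(u)$ and $\operatorname{in}(u)$ be degrees within $U$. Call $u$ *heavy* if $\operatorname{in}(u)\ge2k/3$. Repeat the following until $U$ is empty.

1. If some $u$ has $\operatorname{out}(u)\le k$, remove it.
2. Otherwise, remove a point of least price among the heavy points with $b_u(U)>0$.

Under the first rule $b_u\ge1/3$, so these prices sum to at most $3\sum_ur_u$.

To analyze the second rule, let $\Phi(U)=\sum_{u\in U}(\operatorname{out}(u)-k)^+$. This quantity never increases. When the second rule applies, every out-degree exceeds $k$. Hence every $b_u<1/3$, and $\Phi=\sum_s(\operatorname{in}(s)-k)>0$. We then have
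$$\Phi+\sum_s\big(k-\operatorname{in}(s)\big)^+=\sum_s\big(\operatorname{in}(s)-k\big)^+\le\sum_{u\to s}y_u(s)\le k\sum_ub_u+\frac\Phi3 .$$
The first inequality follows from (6). For the second, note that among the arcs leaving $u$, one has value $0$, the next $k$ have value at most $b_u$, and the rest have value below $1/3$.

If $u$ is not heavy, then $kb_u<k/3<k-\operatorname{in}(u)$. It follows that
$$\Phi(U)\le\frac{3k}2\sum_{u\text{ heavy}}b_u(U).\tag{7}$$
In particular, the second rule always has a candidate. Removing it lowers $\Phi$ by at least its in-degree, and hence by at least $2k/3$.

For $c>0$, let $U_c$ be the current set just before the first removal by the second rule at a price above $c$. Let $U_c$ be empty if there is no such removal. By (7), the total number of such removals is at most
$$\frac94\sum_{u\text{ heavy in }U_c}b_u(U_c).\tag{8}$$
The sum of the prices under the second rule is therefore at most the integral of (8) over $c>0$.

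The sets $U_c$ shrink as $c$ grows. If $u$ is heavy in $U_{c'}$, the choice of least price gives $b_u(U_{c'})\le r_u/c'$. Hence $b_u(U_c)\le r_u/c'$ for all $c\le c'$. So $u$ contributes at most $\frac94r_u$ to the integral over $(0,c']$. This holds for every such $c'$, and so for the whole integral.

The prices thus sum to at most $(3+\frac94)\sum_ur_u\le10.5\,J_*$. The construction consists of one linear program and a greedy procedure. ∎

### 5.2 Markov environments and multiple requests per period

Now let $z(t)$ be a known, observed, irreducible chain on an arbitrary finite set $\mathcal Z$. Each state $z$ specifies a set $\mathcal R(z)$ of at most $k$ distinct points, and each of these must receive a server in that period. The state might record the time of day or the weather, as in [10]. A decentralized policy now consists of an injection $f(z,\cdot):\mathcal R(z)\to\{1,\ldots,k\}$ for each $z$. It uses neither server positions nor history.

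**Theorem 10.** *In this model, some decentralized policy satisfies*
$$J(f)=O\big(\log^{14}(N|\mathcal Z|\Delta)\big)\,J_* .$$

*Proof.* Index the variables of Step 2 by $z\in\mathcal Z$, and require $y_{s,1}(z)=0$ for each $s\in\mathcal R(z)$. Lemma 3 holds after summing over the moves made in a period.

Take $\eta=1/(12N|\mathcal Z|)$, so that the union bound in Lemma 5(c) covers all pairs $(z,s)$. Define $f(z,s)$ by sending a token from $(s,1)$ through the networks evaluated at $w^z$. On $\mathcal G$, Lemma 6(a) gives $G_{f(z,s)}(w)=s$ for every $w$ close to $w^z$. In particular, $f(z,\cdot)$ is injective. The rest of the proof of Theorem 1 is unchanged. ∎

## 6 Conclusion

For requests from a known irreducible Markov chain, fixed territories lose at most a factor polylogarithmic in $N\Delta$ against the optimal centralized policy. They lose only a constant factor when the aspect ratio is bounded. Unlike the IID case, a logarithmic loss can be unavoidable.

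We have not determined the correct power of the logarithm, or whether $\Delta$ can be removed from Theorem 1. Coester and Tudose [10] ask whether a constant-factor centralized policy can be computed in polynomial time on every metric. We do not answer that question, but Theorem 7 shows that such a policy cannot always be a fixed partition.
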